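\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\UF}{U_{\mathrm F}}
\newcommand{\VF}{V_{\mathrm F}^{\rightarrow}}
\newcommand{\Cfb}{C_{\leftarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\title{A pure-state proof of the entanglement-of-formation bound\\ for feedback-assisted classical communication}
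\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilde recently showed that the classical capacity of a finite-dimensional quantum channel, with noiseless classical feedback and no initial shared entanglement, is at most the Winter--Yang quantity $\UF$. We give a simpler proof of this weak converse, with the same finite-blocklength inequality, and of the exact amortization theorem from which it was derived. We carry through the protocol a classical record, hidden from the parties, given which their joint state is pure. A channel use is then handled by subadditivity of entropy and by the chain rule and data processing for mutual information. The proof needs no relocation inequality, no division into pure and mixed inputs, and neither convexity nor monotonicity of entanglement of formation. The same step gives the single-letter inequality behind Wilde's bound on one-way randomness distillation.
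\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
Feedback does not increase the capacity of a classical memoryless channel~\cite{Sha56}, but classical feedback can increase the classical capacity of a quantum channel~\cite{SS09}. The sender Alice and the receiver Bob may spend some channel uses on building entanglement and later exploit it by dense coding. A converse therefore has to follow both what Bob has learned about the message and what the parties have stored for later.

Wilde~\cite{Wil26} measured the stored resource by entanglement of formation. He proved that one channel use raises the sum of message information and entanglement of formation by at most a single-letter quantity $\UF(\N)$, and he deduced a bound on the feedback capacity. Most of his proof compares optimal decompositions of mixed states: across two different cuts, and before and after a refinement of the message. We show that these comparisons can be skipped. It is enough to maintain one decomposition, optimal or not, and to extend it at each step.

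\subsection{Summary of results}
We reprove Theorems~4.2 and~4.3 of~\cite{Wil26} under their original hypotheses. Let $\N\colon A\to B$ be a finite-dimensional channel, let $W$ be the message, and let $A'$ and $B'$ be the laboratories of Alice and Bob. The first theorem says that $\UF(\N)$ is exactly the supremum of the increase of
\begin{equation}
 \Q\coloneqq I(W;B')+\EF(A';B'|W)
 \label{eq:Q}
\end{equation}
in one use of $\N$, over all finite memories and all classical--quantum states. The second says that an $n$-use code with classical feedback, no initial shared entanglement, $M$ equiprobable messages, and average error at most $\eps<1$ obeys
\begin{equation}
 (1-\eps)\log_2M\leq n\UF(\N)+h_2(\eps).
 \label{eq:intro-converse}
\end{equation}

Our proof uses a classical record $X$ that determines the message and makes the state of the laboratories pure. The potential is $S(B')-I(X;B'|W)$. A channel use adds an output $B$ to Bob's laboratory and a label $Y$ to the record. The entropy term rises by at most $S(B)$, and the subtracted term rises by at least $I(Y;B|X)$. For the best choice of $Y$, the difference $S(B)-I(Y;B|X)$ is the objective that defines $\UF$. Iterating this step gives~\eqref{eq:intro-converse}, and minimizing over records gives the amortization theorem. Table~\ref{tab:comparison} lists what is saved.

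\begin{table}[ht]
\centering
\caption{The two proofs of the amortization theorem and the converse.}
\label{tab:comparison}
\begin{tabular}{@{}p{8.6cm}p{6.4cm}@{}}
\toprule
In~\cite{Wil26} & Here\\
\midrule
Monotonicity of $\EF$ on mixed states under local instruments (used in Lemma~3.1) & Concavity of entropy\\[2pt]
Relocation inequality between two cuts (Lemma~4.1) & Not needed\\[2pt]
A pure-input case, then a mixed-input case using two refined potentials and convexity of $\EF$ & One case, \eqref{eq:sub} minus \eqref{eq:super}\\[2pt]
Conditioning each channel use on the transcript & Not needed\\[2pt]
Two ranges of $\eps$ in Fano's inequality & One range\\
\bottomrule
\end{tabular}
\end{table}

Applied to a partial trace, the same step proves the single-letter inequality in the one-way randomness converse of~\cite[Theorem~9.2]{Wil26}, which has a separate proof there.

\subsection{Relation to prior work}
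The two theorems and the randomness inequality are due to Wilde~\cite{Wil26}. Our contribution is the simpler argument. His is the only earlier proof of the two theorems that we know. It already uses a virtual decomposition label, within a single channel use, to reduce mixed inputs to pure ones. We keep such a label for the whole protocol and define the potential on it. The example showing that the amortization bound is tight is his. Remark~\ref{rem:comparison} matches the entropy inequalities in the two proofs.

Bowen and Nagarajan~\cite{BN05} bounded the growth of message information for entanglement-breaking channels. Ding, Quek, Shor, and Wilde~\cite{DQSW19} treated all channels by adding Bob's entropy conditioned on the message and the feedback, and obtained the maximum output entropy as a bound. Our potential is theirs with more conditioning in the entropy term, and Lemma~\ref{lem:free} adapts their Lemma~2, which rests on the pure-state argument of~\cite{BDSW96}. Their Theorem~5 also conditions on a noise label, one that is independent of the input and known to both parties. Our label may depend on the input and is given to neither party. Such labels are familiar from quantum trajectories~\cite{Car93}.

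The quantity $\UF$ appeared, in an equivalent form, as a bound on unassisted capacity in the work of Brand\~ao, Eisert, Horodecki, and Yang~\cite{BEHY11}, and as a bound on potential capacity in that of Winter and Yang~\cite{WY16}. Both papers combine subadditivity of entropy with the superadditivity-type inequality for entanglement of formation in~\cite{YHHS05}. We follow the same pattern, with the chain rule in place of that inequality.

\subsection{Organization}
Section~\ref{sec:model} fixes the definitions. Section~\ref{sec:potential} introduces records and treats feedback, and Section~\ref{sec:amortization} treats a channel use and proves both theorems. Section~\ref{sec:randomness} gives the application to randomness distillation, and Section~\ref{sec:conclusion} concludes.

\section{Notation, communication model, and channel bound}\label{sec:model}
This section recalls the setting of~\cite{Wil26} and lists the standard facts used below.

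\subsection{States and information quantities}
All quantum systems and classical alphabets are finite, logarithms are binary, and outcomes of probability zero are omitted. We write $S$ for von Neumann entropy and $h_2$ for binary entropy. As usual, $S(A|C)\coloneqq S(AC)-S(C)$ and $I(A;B|C)\coloneqq S(B|C)-S(B|AC)$, so that the chain rule $I(XY;B|C)=I(X;B|C)+I(Y;B|XC)$ is an identity. If $X$ is classical, then $S(B|X)$ is the average entropy of the conditional states of $B$, and is therefore nonnegative.

We use subadditivity, $S(AB)\leq S(A)+S(B)$, concavity of $S$, and data processing: a channel on $B$ cannot increase $I(A;B|C)$. All three follow from strong subadditivity~\cite{LR73}. We also use Fano's inequality: if $W$ takes $M$ values and $\Pr(\widehat W\neq W)=\eps$, then $S(W|\widehat W)\leq h_2(\eps)+\eps\log_2M$, whatever the alphabet of $\widehat W$.

\subsection{The feedback-assisted task}\label{subsec:task}
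The message $W$ is uniform on $\{1,\ldots,M\}$. Given $W=m$, the laboratories start in a state
\begin{equation}
 \sum_tq(t)\,\alpha^{m,t}_{A'}\otimes\beta^t_{B'},
 \label{eq:initial}
\end{equation}
which allows shared randomness and separable correlations independent of the message. An $n$-use code is a fixed finite sequence of steps of the following kinds, exactly $n$ of them of kind~(N).
\begin{itemize}
\item[(A)] Alice applies to her laboratory a channel that may depend on $m$.
\item[(B)] Bob applies an instrument to his laboratory, keeps the outcome, and sends Alice a copy.
\item[(N)] Alice sends a subsystem $A$ through $\N$, and the output $B$ joins Bob's laboratory.
\end{itemize}
Earlier feedback is stored in both laboratories, so operations controlled by it are included. So are Bob's local channels, as instruments with one outcome. At the end, Bob's laboratory contains a classical estimate $\widehat W$, and the average error is $\Pr(\widehat W\neq W)$.

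Let $M^*(n,\eps)$ be the supremum of $M$ over $n$-use codes in which every message has error at most $\eps$. The feedback-assisted capacity is
\begin{equation}
 \Cfb(\N)\coloneqq\inf_{\eps\in(0,1)}\liminf_{n\to\infty}\frac1n\log_2M^*(n,\eps).
\end{equation}

\subsection{Entanglement of formation and the quantity \texorpdfstring{$\UF$}{U-F}}
The entanglement of formation~\cite{BDSW96} is
\begin{equation}
 \EF(R;B)_\omega\coloneqq\min\left\{\sum_yq_yS(B)_{\varphi^y}:\ \omega_{RB}=\sum_yq_y\varphi^y_{RB},\ \varphi^y\text{ pure}\right\}.
 \label{eq:EF}
\end{equation}
A finite decomposition attains the minimum, by Carath\'eodory's theorem and compactness. Conditioning $\EF$ on a classical register means averaging over its values.

For an input state $\rho_A$ with purification $\phi_{RA}$, let $f_\N(\rho)$ be $\EF(R;B)$ evaluated on $(\id_R\otimes\N)(\phi)$. Any purification may be used: two of them differ by an isometry between their supports on the reference, and this isometry carries decompositions to decompositions with the same marginals on $B$. For a finite ensemble $\mathsf E=(p_x,\rho^x)_x$ of possibly mixed inputs, set
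\begin{equation}
 u_\N(\mathsf E)\coloneqq S\Big(\sum_xp_x\N(\rho^x)\Big)-\sum_xp_xS(\N(\rho^x))+\sum_xp_xf_\N(\rho^x),
 \qquad
 \UF(\N)\coloneqq\sup_{\mathsf E}u_\N(\mathsf E).
 \label{eq:UF}
\end{equation}

\section{A potential on pure-state ensembles}\label{sec:potential}
We attach the potential to a state together with a chosen decomposition. The decomposition belongs to the analysis only, and the protocol is left unchanged.

\subsection{Records}
Let $\rho_{WA'B'}$ be a state in which $W$ is classical, with any distribution. A \emph{record} for $\rho$ is a classical register $X$ together with an extension of $\rho$ of the form
\begin{equation}
 \rho_{XWA'B'}=\sum_xp_x\proj x_X\otimes\proj{m(x)}_W\otimes\psi^x_{A'B'},
 \qquad\text{each $\psi^x$ pure}.
 \label{eq:record}
\end{equation}
Thus $X$ specifies the message and one term in a pure-state decomposition of the corresponding conditional state. The potential of the record is
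\begin{align}
 \Phi(\rho,X)&\coloneqq I(W;B')+S(B'|X)\label{eq:Phi1}\\
 &\phantom{:}=S(B')-I(X;B'|W).\label{eq:Phi2}
\end{align}
Both lines equal $S(B')-S(B'|W)+S(B'|X)$, because $W$ is a function of $X$. Here $A'$ and $B'$ stand for the entire laboratories at the moment in question. The first form suits feedback, and the second suits a channel use.

\subsection{Local operations and feedback}
For a local operation, it suffices to append the Kraus index to the record.

\begin{lemma}[Free steps]\label{lem:free}
Suppose that a step of kind \textup{(A)} or \textup{(B)} takes $\rho_{WA'B'}$ to $\theta_{WA''B''}$. Every record $X$ for $\rho$ extends to a record $XZ$ for $\theta$ with $\Phi(\theta,XZ)\leq\Phi(\rho,X)$.
\end{lemma}
\begin{proof}
Write the operation in Kraus form, and let $Z$ be the Kraus index, which in~(B) includes the outcome. A single Kraus operator preserves purity, and given $Z$ the copies of the outcome are in a basis state. Hence $XZ$ is a record for $\theta$.

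In either step, Bob's marginal undergoes a channel that does not depend on the message, so $I(W;B'')\leq I(W;B')$. The second term of~\eqref{eq:Phi1} may be computed in either laboratory, by purity, and we choose the one on which the Kraus operators do not act. For fixed $x$, its conditional states average over $z$ to its previous state. Concavity of entropy gives
\begin{align*}
 \text{(A):}\quad&S(B''|XZ)=S(B'|XZ)\leq S(B'|X),\\
 \text{(B):}\quad&S(B''|XZ)=S(A'|XZ)\leq S(A'|X)=S(B'|X).\qedhere
\end{align*}
\end{proof}

\section{Exact amortization and the feedback converse}\label{sec:amortization}
We now extend a record across a channel use. Both theorems follow from this step, and neither depends on the other.

\subsection{One channel use}
Before the transmission, Alice holds $A'A$ and Bob holds $B'$. After it, Alice holds $A'$ and Bob holds $B'B$.

\begin{lemma}[Channel step]\label{lem:channel}
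Let $\omega_{WA'B'B}$ result from applying $\N$ to system $A$ of $\rho_{WA'AB'}$. Every record $X$ for $\rho$, with probabilities $p_x$ and pure states $\psi^x$, extends to a record $XY$ for $\omega$ with
\begin{equation}
 \Phi(\omega,XY)-\Phi(\rho,X)\leq u_\N\big((p_x,\psi^x_A)_x\big)\leq\UF(\N).
 \label{eq:channel-step}
\end{equation}
\end{lemma}
\begin{proof}
Given $X=x$, the system $A'B'$ purifies the input $\psi^x_A$. By the definition of $f_\N$, the output $(\id\otimes\N)(\psi^x)$ therefore has a decomposition into pure states whose average entropy on $B$ is $f_\N(\psi_A^x)$. Let $Y$ label its terms. Then $XY$ is a record for $\omega$, and
\begin{equation}
 u_\N\big((p_x,\psi^x_A)_x\big)=S(B)-S(B|X)+S(B|XY)=S(B)-I(Y;B|X).
 \label{eq:u}
\end{equation}
Subadditivity gives the first line below. The chain rule, with $W$ a function of $X$, and data processing give the second:
\begin{align}
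 S(B'B)&\leq S(B')+S(B),\label{eq:sub}\\
 I(XY;B'B|W)=I(X;B'B|W)+I(Y;B'B|X)&\geq I(X;B'|W)+I(Y;B|X).\label{eq:super}
\end{align}
Subtract~\eqref{eq:super} from~\eqref{eq:sub}. By~\eqref{eq:Phi2}, the left side is $\Phi(\omega,XY)$. The right side is $\Phi(\rho,X)$ plus~\eqref{eq:u}, since the channel does not alter the marginal on $XWB'$.
\end{proof}

\subsection{The amortization theorem}
Entanglement of formation between the laboratories enters only now, when we minimize over records.

\begin{theorem}[Exact amortization; {\cite[Theorem~4.2]{Wil26}}]\label{thm:amortization}
Let $\N\colon A\to B$ be a finite-dimensional channel, let $\rho_{WA'AB'}$ be any finite-dimensional state with $W$ classical, and let $\omega\coloneqq(\id\otimes\N)(\rho)$. Then
\begin{equation}
 I(W;B'B)_\omega+\EF(A';B'B|W)_\omega-I(W;B')_\rho-\EF(A'A;B'|W)_\rho\leq\UF(\N).
 \label{eq:amortization}
\end{equation}
The supremum of the left side over all such states and memories equals $\UF(\N)$.
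\end{theorem}
\begin{proof}
Choosing a record means choosing a pure-state decomposition for each message. By~\eqref{eq:EF} and~\eqref{eq:Phi1}, the minimum of $\Phi$ over records is thus the quantity $\Q$ in~\eqref{eq:Q}. Take a minimizing record $X$ for $\rho$. Lemma~\ref{lem:channel} gives
\[
 \Q(\omega)\leq\Phi(\omega,XY)\leq\Phi(\rho,X)+\UF(\N)=\Q(\rho)+\UF(\N),
\]
which is~\eqref{eq:amortization}. For tightness, take any ensemble $\mathsf E$, let $W$ be its index, let $A'A$ hold a purification of the selected member, and let $B'$ be trivial. Then $\Q(\rho)=0$ and $\Q(\omega)=u_\N(\mathsf E)$.
\end{proof}

\subsection{The operational converse}
For the converse we follow a single record from the start of the protocol to its end.

\begin{theorem}[Feedback converse; {\cite[Theorem~4.3]{Wil26}}]\label{thm:converse}
Let $\N$ be a finite-dimensional channel. Every $n$-use code of Section~\ref{subsec:task} with $M$ equiprobable messages and average error at most $\eps\in[0,1)$ satisfies
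\begin{equation}
 (1-\eps)\log_2M\leq n\UF(\N)+h_2(\eps).
 \label{eq:converse}
\end{equation}
Consequently, $\Cfb(\N)\leq\UF(\N)$.
\end{theorem}
\begin{proof}
We may assume that the error is exactly $\eps$, since Bob can replace his estimate by a failure symbol with a suitable probability.

Diagonalizing each $\alpha^{m,t}$ and $\beta^t$ in~\eqref{eq:initial} gives a record whose pure states are products. Since $B'$ is also independent of $W$, this record has potential zero. Extend it step by step with Lemmas~\ref{lem:free} and~\ref{lem:channel}. The final potential is at most $n\UF(\N)$. By~\eqref{eq:Phi1} and data processing, it is at least $I(W;\widehat W)$. Fano's inequality now gives
\[
 \log_2M=I(W;\widehat W)+S(W|\widehat W)\leq n\UF(\N)+h_2(\eps)+\eps\log_2M,
\]
which is~\eqref{eq:converse}. Average error is at most maximum error, so~\eqref{eq:converse} bounds $M^*(n,\eps)$. Divide by $n$, let $n\to\infty$, and then let $\eps\to0$.
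\end{proof}

\begin{remark}[Comparison with the earlier proof]\label{rem:comparison}
The slack in the first inequality of~\eqref{eq:channel-step} is exactly
\begin{equation}
 I(B';B)+I(X;B|B'W)+I(Y;B'|BX).
 \label{eq:slack}
\end{equation}
Counterparts of these terms are discarded in three separate parts of~\cite{Wil26}: the pure-input case, the mixed-input case, and the relocation lemma, respectively. Each part there is a statement about $\EF$, so each must pass from convex roofs to entropies and back. Here all three terms are evaluated on one state. The decomposition $Y$ is chosen for the cut $A'B'|B$, but purity does not refer to a cut, so $XY$ is already a record for $A'|B'B$.
\end{remark}

\section{The one-way randomness inequality}\label{sec:randomness}
The one-way distillable randomness of a state $\rho_{AB}$ is the regularized mutual information between Bob's systems and the outcome of the best measurement on Alice's~\cite{DW04}. Wilde bounds it by
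\begin{equation}
 \VF(\rho_{AB})\coloneqq\sup\big\{I(X;B)+\EF(A';B|X)\big\},
 \label{eq:VF}
\end{equation}
where the supremum is over instruments $A\to XA'$ with classical outcome $X$. His single-letter step uses Koashi--Winter duality~\cite{KW04}, a mixed-roof formula for $\VF$, and the inequality of~\cite{YHHS05}. It also follows directly from Lemma~\ref{lem:channel}.

\begin{corollary}[Single-letter bound; {\cite[Section~9.3]{Wil26}}]\label{cor:randomness}
Let $\rho_{AB}$ be finite dimensional, and let $W$ be the outcome of a measurement on system $A^n$ of $\rho_{AB}^{\otimes n}$. Then $I(W;B^n)\leq n\VF(\rho_{AB})$.
\end{corollary}
\begin{proof}
Let $\psi_{ABE}$ purify $\rho_{AB}$, and let $\N\colon BE\to B$ be the partial trace. Consider an ensemble $\mathsf E=(p_x,\sigma^x_{BE})_x$ with average $\psi_{BE}$, and purify its members by states $\phi^x_{A'BE}$, with $A'$ sufficiently large. The vector $\sum_x\sqrt{p_x}\ket x_X\ket{\phi^x}$ purifies $\psi_{BE}$, so an isometry $A\to XA'$ produces it from $\psi_{ABE}$, as in~\cite{HJW93}. Measuring $X$ gives an instrument whose value in~\eqref{eq:VF} is $u_\N(\mathsf E)$. Hence $u_\N(\mathsf E)\leq\VF(\rho_{AB})$.

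Now perform the given measurement on $\psi_{ABE}^{\otimes n}$ and discard $A^n$. Regard $B^nE^n$ as a sender's laboratory and let the receiver's laboratory be trivial, so that every record has potential zero. Send the pairs $B_iE_i$ through $\N$ one at a time. Each input has average state $\psi_{BE}$, so by Lemma~\ref{lem:channel} each use adds at most $\VF(\rho_{AB})$ to the potential. The final potential is at least $I(W;B^n)$.
\end{proof}

The other half of~\cite[Theorem~9.2]{Wil26} is a decoder test that relates the finite-error yield to this mutual information. It does not involve entanglement of formation, and we neither simplify nor repeat it.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}
Once the state of the laboratories is made pure by a hidden classical record, the effect of a channel use is bounded by the two inequalities~\eqref{eq:sub} and~\eqref{eq:super}. Following the record through a protocol proves Wilde's feedback converse. Minimizing over records proves his amortization theorem, and taking the channel to be a partial trace proves his single-letter randomness inequality.

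\subsection{Directions for further work}
Like the original argument, ours gives only a weak converse. One could look for a R\'enyi version of~\eqref{eq:Phi2} for which both lemmas survive. In addition, a sequence of codes with vanishing error and rate approaching $\UF(\N)$ must make the three terms of~\eqref{eq:slack} vanish on average over the channel uses. This condition may help to decide for which channels the bound is attained.

\section*{Statement on AI-assisted preparation}
This note was written by an AI system. It has not been externally refereed.

\end{document}
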